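# Interval Observers with Bounded Relative Width for Uncertain Switched Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when the state of an uncertain switched positive linear system can be enclosed, under arbitrary known switching, between two estimates whose ratio stays bounded. Of the $n$ states, $p$ are measured. The initial state has positive bounds, and the parameters vary in time within intervals with a known zero pattern. No stability, boundedness or irreducibility is assumed. In continuous time, with uncertain diagonal entries, there is a single obstruction: an unmeasured strongly connected component of one subsystem becomes much larger than all states upstream of it and much smaller than all measurements downstream. If this can happen, no estimator has a bounded ratio. Otherwise a finite-order observer has one, and for a small uncertainty level $\delta$ a nonlinear observer of order $n$ has relative error $O(\delta+e^{-\gamma t})$. The obstruction is absent for all numerical data exactly when every component of every subsystem contains a measured state. Linear observers of order $n-p$ then suffice, whereas in general linear switched observers of any order do not. A necessary and sufficient condition is also obtained in discrete time, when all nonzero entries are uncertain.

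## 1. INTRODUCTION

The states of a positive system are populations, concentrations or loads, and they often range over many orders of magnitude. Observers that keep their estimates nonnegative were studied in [1, 2] and recently in [3]. Under uncertainty one uses interval observers, which produce a lower and an upper estimate [4]. Designs for switched systems, based on sufficient stability conditions, can be found in [5, 6].

The starting point of this paper is the work of Otsuka, Kakehi and Ignaciuk [7]. For switched positive systems with interval matrices they construct lower and upper observers of order $n-p$. They require a gain satisfying sign conditions, a common linear copositive Lyapunov function, and a bounded state trajectory. The conclusion is that the difference of the two estimates is bounded.

Such a conclusion does not apply to a growing trajectory. It says little about a decaying one, for which zero is already an acceptable lower estimate. A guarantee that is informative at every scale must bound the *ratio* of the estimates, and it then also bounds their difference along bounded trajectories. This raises two questions:

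(i) For which systems can any estimator keep this ratio bounded under arbitrary switching?

(ii) For these systems, does a finite-order observer suffice, and does its relative width shrink with the uncertainty?

The closest earlier results on scale-free convergence use Birkhoff's contraction of the Hilbert metric [8]. They include the observers on cones of Bonnabel, Astolfi and Sepulchre [9] and the analysis of switching systems in [10]. They rest on strict positivity, under which all trajectories align. In a reducible network, different parts can drift apart without bound, and a large part can hide a small one from a sensor that they share.

We answer both questions for time-varying interval parameters, under Assumptions 1 and 2 below. In continuous time, the hiding effect is the only obstruction, and it can be tested at one reachable state and in one subsystem at a time (Theorem 1). When it is absent, the relative width can be made $O(\delta+e^{-\gamma t})$ at uncertainty level $\delta$ (Theorem 2). The graphs for which it is always absent are described by a simple test. For them, the lower observer of [7] with zero gain is accurate within a constant factor, with no Lyapunov or boundedness assumption (Theorem 3). The sufficiency statements also cover constant parameters, as in [7]. The necessity statements use time variation.

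The proofs borrow the normalization of positive matrix products into Markov chains and the idea of scrambling [11], loop erasure [12], and the integral form of the Hilbert metric [13]. The main new tool is Lemma 2, which lets one argue with the currently active graph although there is no dwell time.

Section 2 treats continuous time and Section 3 discrete time. Section 4 contains examples, and Section 5 concludes. The notation is as follows:

· inequalities, quotients and moduli of vectors and matrices are entrywise;

· $\|x\|=\max_j|x_j|$, $\operatorname{osc}x=\max_jx_j-\min_jx_j$, and $u^\pm=\max(\pm u,0)$;

· a matrix is Metzler if its off-diagonal part, denoted by $M^\circ$, is nonnegative;

· $x^1\in\mathbf R^p$ and $x^2\in\mathbf R^{n-p}$ are the measured and unmeasured parts of $x$, and $A^{11},A^{12},A^{21},A^{22}$ are the corresponding blocks of $A$.

## 2. CONTINUOUS-TIME INTERVAL OBSERVERS WITH BOUNDED RELATIVE WIDTH

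Consider

$$\Sigma^c_\sigma:\quad \dot x(t)=A(t)x(t),\qquad y(t)=Cx(t),\qquad \underline A_{\sigma(t)}\le A(t)\le\overline A_{\sigma(t)},\tag{1}$$

where $C=[I_p\ 0]$ and $1\le p<n$. The matrix $A(\cdot)$ is measurable and unknown. The switching signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ is known, piecewise constant and otherwise arbitrary.

**Assumption 1:**

(i) $0<\underline x_0\le x(0)\le\overline x_0$,

(ii) $\underline A_i\le\overline A_i$ are Metzler and have the same off-diagonal zero pattern,

(iii) every diagonal entry of $\overline A_i-\underline A_i$ is positive.

Put $M_i=(\overline A_i+\underline A_i)/2$ and $\Delta_i=(\overline A_i-\underline A_i)/2$. Let $\varepsilon_0>0$ be the least diagonal entry of the $\Delta_i$. The uncertainty has *level* $\delta\in[0,1]$ if $|A(t)-M_{\sigma(t)}|\le\delta\Delta_{\sigma(t)}$ for all $t$.

A solution of (1), for some $A(\cdot)$ and any initial value, is called *admissible*. It is *nominal* if $A=M_\sigma$, and it is a *trajectory* if it starts at time $0$ in $[\underline x_0,\overline x_0]$. The transition matrices of $M_\sigma,A,\underline A_\sigma,\overline A_\sigma$ are $\Phi,\Phi_A,\underline\Phi,\overline\Phi$.

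Let $\mathcal R$ be the set of positive multiples of states reached by trajectories. It consists of positive vectors and is invariant under admissible solutions. A positive sum $v+r$ of two nonnegative admissible solutions with the same $\sigma$ is admissible: average the $k$th columns of their matrices with weights proportional to $v_k$ and $r_k$.

**Definition 1:** An *interval estimator* is any rule that assigns to the restrictions of $\sigma$ and $y$ to $[0,t]$ two vectors with $\hat x^\ell(t)\le x(t)\le\hat x^u(t)$ for every trajectory. It has *finite ratio* if $\hat x^u(t)\le K\hat x^\ell(t)$ with one constant $K$ for all $\sigma$, all trajectories and all $t$.

The graph $\mathcal G_i$ has nodes $1,\dots,n$ and an arc $k\to j$ whenever $(M_i^\circ)_{jk}>0$. Nodes $1,\dots,p$ are the *sensors*. We write $k\preceq j$, and call $k$ upstream of $j$ and $j$ downstream of $k$, if $k=j$ or a path leads from $k$ to $j$. At time $t$ this refers to $\mathcal G_{\sigma(t)}$. A *component* is a strongly connected component.

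**Definition 2:** Let $\alpha$ be a component of $\mathcal G_i$ without sensors, and put $x_\alpha=\max_{j\in\alpha}x_j$. It is *$\kappa$-screened at* $x$ if

(i) $\kappa x_k\le x_\alpha$ for every node $k\notin\alpha$ upstream of $\alpha$,

(ii) $\kappa x_\alpha\le x_m$ for every sensor $m$ downstream of $\alpha$.

Either requirement may be vacuous. *Condition (S)* holds if, for some $\kappa\ge1$, no such component of any $\mathcal G_i$ is $\kappa$-screened at any $x\in\mathcal R$.

Under (S), put $c=\kappa^{-n}$. Then for every $x\in\mathcal R$, every graph $\mathcal G_i$ and every node $j$, there are a node $k$ and a sensor $m$ with

$$k\preceq j,\qquad k\preceq m,\qquad x_k\ge c\max(x_j,x_m).\tag{2}$$

Indeed, start from the component $\alpha$ of $j$. If it contains a sensor or violates (ii), let $k$ be its largest node. Otherwise it violates (i), and we pass to an upstream component of size greater than $x_\alpha/\kappa$. This happens at most $n-1$ times.

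Four lemmas precede the main result. All constants are independent of $\sigma$, $A(\cdot)$, $\delta$ and time. Let $a$ bound the moduli of the entries of all $\underline A_i,\overline A_i$, and let $a_0>0$ be a lower bound for the nonzero entries of all $M_i^\circ$.

**Lemma 1:** There is $b$ such that, for $0\le t-\tau\le1$ and level $\delta$,

$$e^{-b\delta}\Phi(t,\tau)\le\Phi_A(t,\tau)\le e^{b\delta}\Phi(t,\tau),\tag{3}$$

$$\int_\tau^t\Phi(t,s)M^\circ_{\sigma(s)}\Phi(s,\tau)\,ds\le b\,\Phi(t,\tau).\tag{4}$$

The bounds (3) also relate $A^\circ$ to $M_\sigma^\circ$, and the transition matrix of $A^{22}$ to that of $M_\sigma^{22}$.

**Proof:** Let $\Phi^{[\lambda]}$ be the transition matrix obtained when $M_\sigma^\circ$ is multiplied by $\lambda$. Expand it in powers of $\lambda$. Its $(j,k)$ entry is a sum over walks $k=k_0,\dots,k_r=j$ of integrals, over jump times $\tau<t_1<\dots<t_r<t$, of

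$$\lambda^r\prod_{\nu=1}^r(M^\circ_{\sigma(t_\nu)})_{k_\nu k_{\nu-1}}$$

times a factor in $[e^{-a},e^a]$ that comes from the diagonal. Let $S$ be the same sum over self-avoiding walks, with $\lambda=1$ and without that factor. Then $\Phi\ge e^{-a}S$.

Erasing loops splits a timed walk into a self-avoiding timed walk and a set of other timed jumps, and these determine the walk. Summing over arbitrary other jumps contributes at most $\sum_r(2an^2)^r/r!$ when $\lambda=2$. Hence

$$\Phi^{[2]}\le2^ne^{a+2an^2}S\le2^{b_0}\Phi$$

for a constant $b_0$. The logarithm of a nonzero entry of $\Phi^{[\lambda]}$ is convex and nondecreasing in $\log\lambda$. Its slope at $\lambda=1$ is therefore at most $b_0$, which gives (4), and

$$\min(1,\lambda)^{b_0}\Phi\le\Phi^{[\lambda]}\le\max(1,\lambda)^{b_0}\Phi\qquad(0<\lambda\le2).$$

By Assumption 1 (ii), $\Delta_i^\circ\le\vartheta M_i^\circ$ for some $\vartheta<1$. Thus $e^{-a\delta}\Phi^{[1-\vartheta\delta]}\le\Phi_A\le e^{a\delta}\Phi^{[1+\vartheta\delta]}$, and (3) follows. The same argument applies to the block $A^{22}$. □

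An *adjoint solution* is a solution of $\dot f=-M_\sigma^{\mathrm T}f$. If $h$ is nominal, then $f^{\mathrm T}h$ is constant.

**Lemma 2:** Let $h\ge0$ be nominal and $f\ge0$ adjoint on an interval $I$ of length one. For $\Lambda\ge1$,

$$\int_I\sum_kf_kh_k\,\mathbf 1\{h_l<h_k/\Lambda\text{ for some }l\succeq k\}\,dt\le\beta(\Lambda)f^{\mathrm T}h,\tag{5}$$

$$\int_I\sum_kf_kh_k\,\mathbf 1\{f_l<f_k/\Lambda\text{ for some }l\preceq k\}\,dt\le\beta(\Lambda)f^{\mathrm T}h,\tag{6}$$

where $\beta(\Lambda)=b_1\Lambda^{-1/n}$ for a constant $b_1$.

**Proof:** By Fatou's lemma and scaling, we may assume $f,h>0$ and $f^{\mathrm T}h=1$. Fix $k$, and put $\pi=f_kh_k\le1$ and $q=(M_\sigma^\circ h)_k/h_k$. By (4), $\int_If^{\mathrm T}M_\sigma^\circ h\le b$. Since $\dot\pi=f_k(M_\sigma^\circ h)_k-h_k(M_\sigma^{\circ\mathrm T}f)_k$, we obtain

$$\int_I\pi q\le b,\qquad\int_I|\dot\pi|\le2b.$$

Let $\nu=\Lambda^{-1/n}$, $l\ne k$ and $1\le r\le n$. Let $E_{l,r}$ be the set of times at which $h_l<\nu^rh_k$ and the active graph has an arc $l'\to l$ with $h_{l'}\ge\nu^{r-1}h_k$. The function $\varphi=\min(h_l/h_k,\nu^r)$ satisfies almost everywhere

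$$\dot\varphi\ge a_0\nu^{r-1}\mathbf 1_{E_{l,r}}-\nu^r(2a+q).$$

Integration by parts gives $\int_I\pi\dot\varphi\le\nu^r(1+2b)$. Therefore

$$\int_{E_{l,r}}\pi\le\nu(1+2a+3b)/a_0.$$

If the event in (5) occurs at time $t$, take a self-avoiding path $k=l_0,l_1,\dots,l$ and the first $r$ with $h_{l_r}<\nu^rh_k$. Then $t\in E_{l_r,r}$. Summing over $k,l,r$ proves (5). Transposition and time reversal give (6). □

**Lemma 3:** Assume (S). Let $s,h\ge0$ be nominal on a unit interval $I$, with $z=s+h>0$. Let $f\ge0$ be adjoint, with $f^{\mathrm T}z=1$ and $f^{\mathrm T}s\le\eta$. Give the pairs $(j,t)$ the probability measure $\mu=f_jz_j\,dt$. For $0<\theta\le1/2$ and $\Lambda\ge2$, define

$$B_\theta=\{(j,t):\ s_k\le c\theta z_j/4\text{ for all }k\preceq j\},$$

$$H_\Lambda=\{(j,t):\ h_l\ge z_k/\Lambda\text{ whenever }k\preceq j,\ k\preceq l,\ z_k\ge cz_j/4\}.$$

There is a function $\psi$, depending only on the system, with $\psi(u)\to0$ as $u\to0$, such that

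$$\mu(B_\theta)\ge1-\psi(\eta/\theta),\qquad\mu(B_\theta\setminus H_\Lambda)\le\psi(1/\Lambda).$$

**Proof:** Let $\Gamma\ge1$. By (6), outside a set of measure at most $\beta(\Gamma)$ we have $f_j\le\Gamma f_k$ for all $k\preceq j$. Consider such a pair $(j,t)$.

If it is not in $B_\theta$, then $f_jz_j\le4\Gamma f_ks_k/(c\theta)\le4\Gamma\eta/(c\theta)$ for some $k$. Thus

$$1-\mu(B_\theta)\le\beta(\Gamma)+4n\Gamma\eta/(c\theta).$$

If it is in $B_\theta\setminus H_\Lambda$, take $k,l$ violating the definition of $H_\Lambda$. Then $s_k\le\theta z_k$, so $h_k\ge z_k/2$. Hence $h_l<2h_k/\Lambda$ and $f_jz_j\le8\Gamma f_kh_k/c$. By (5),

$$\mu(B_\theta\setminus H_\Lambda)\le\beta(\Gamma)+8n\Gamma\beta(\Lambda/2)/c.$$

Take the infimum over $\Gamma$ in both bounds. □

Given a positive nominal $z$, the *adjoint solution of* $(j,T)$ is the one for which $f(t)^{\mathrm T}$ is row $j$ of $\Phi(T,t)$ divided by $z_j(T)$. It satisfies $f^{\mathrm T}z=1$ and $f^{\mathrm T}s=s_j(T)/z_j(T)$ for every nominal $s$.

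**Lemma 4:** Under (S), there is $K_0\ge1$ with the following property. If $v,r\ge0$ are admissible on $[\tau,\tau+1]$ with the same $\sigma$, $v(\tau)+r(\tau)\in\mathcal R$, and $K_0Cv\le Cr$ on this interval, then $v(\tau+1)\le K_0r(\tau+1)$.

**Proof:** Let $h,s$ be the nominal solutions starting from $v(\tau),r(\tau)$. Then $z=s+h$ stays in $\mathcal R$. Choose $\eta,\Lambda$ with $\psi(2\eta)+\psi(1/\Lambda)<1$, and take $K_0>e^{2b}\max(\Lambda/c,1/\eta)$.

Suppose that $s_j(\tau+1)\le\eta z_j(\tau+1)$ for some $j$. Lemma 3, with $\theta=1/2$ and the adjoint solution of $(j,\tau+1)$, shows that $H_\Lambda$ is nonempty. At one of its pairs, (2) gives $k,m$ with $h_m\ge z_k/\Lambda\ge cz_m/\Lambda$. By (3), this contradicts $K_0v_m\le r_m$. Hence $s\ge\eta z\ge\eta h$ at time $\tau+1$, and (3) finishes the proof. □

We can now characterize existence.

**Theorem 1:** Under Assumption 1, the following are equivalent.

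(i) $\Sigma^c_\sigma$ has an interval estimator with finite ratio.

(ii) Condition (S) holds.

(iii) For some integer $W\ge1$ and some $K_1$, the following observer is an interval estimator. Put $t_q=qW$ and $\hat x^u(0)=\overline x_0$. For $t_q<t\le t_{q+1}$ let

$$u_k(t)=\min\Big\{\hat x^u_k(t_q),\ \inf_{t_q\le\tau\le t,\ m\le p}\frac{y_m(\tau)}{\underline\Phi_{mk}(\tau,t_q)}\Big\},\qquad\hat x^u(t)=\overline\Phi(t,t_q)u(t),\tag{7}$$

and let $\hat x^\ell=\hat x^u/K_1$.

In (7), division by zero gives $+\infty$. The observer stores $\underline\Phi$, $\overline\Phi$, $u$ and a clock.

**Proof:** Clearly (iii) implies (i).

*Claim* 1: (i) implies (ii).

*Proof of Claim* 1: Suppose that (S) fails. Then one fixed component $\alpha$ of one $\mathcal G_i$ is $\kappa$-screened at points $x\in\mathcal R$ for arbitrarily large $\kappa$. The construction below is homogeneous, so normalize $x_\alpha=1$. Shift time so that $x$ is reached at $0$, fix $T>0$, and keep mode $i$ on $[0,T]$. The $O(\cdot)$ terms may depend on $T$ but not on $\kappa$.

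Let $z(t)=e^{M_it}x$. Let $\tilde z$ have the same initial value and the same measured part as $z$, with

$$\dot{\tilde z}^2=(M_i^{22}-\varepsilon_0P)\tilde z^2+M_i^{21}z^1,$$

where $P$ is the coordinate projection onto $\alpha$. The difference $\xi=z^2-\tilde z^2$ satisfies

$$\dot\xi=(M_i^{22}-\varepsilon_0P)\xi+\varepsilon_0Pz^2,\qquad\xi(0)=0.$$

It vanishes at nodes that are not downstream of $\alpha$. By Definition 2 (i), $z=O(1/\kappa)$ strictly upstream of $\alpha$ and $z=O(1)$ on $\alpha$. Hence $\xi=O(1)$.

For a sensor $m$ we have $\dot{\tilde z}_m=(M_i\tilde z)_m+(M_i^{12}\xi)_m$. The last term is zero unless $m$ is downstream of $\alpha$, and then $\tilde z_m\ge\kappa e^{-aT}$. For large $\kappa$, this term can be absorbed by changing the $m$th diagonal entry by at most $\varepsilon_0$. Thus $z$ and $\tilde z$ are admissible continuations with identical outputs.

Choose $j\in\alpha$ with $x_j=1$. The inflow into $\alpha$ is $O(1/\kappa)$, so for some $Z\ge e^{-aT}$,

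$$z_j(T)=Z+O(1/\kappa),\qquad\tilde z_j(T)=e^{-\varepsilon_0T}Z+O(1/\kappa).$$

Letting $\kappa\to\infty$ shows that every estimator has ratio at least $e^{\varepsilon_0T}$. Since $T$ is arbitrary, (i) fails.

*Claim* 2: (ii) implies (iii).

*Proof of Claim* 2: Since $y_m(\tau)\ge\underline\Phi_{mk}(\tau,t_q)x_k(t_q)$, induction gives $x\le\hat x^u$. Put $\lambda=1/(2K_0)$. Choose $W$, and then $K$, such that

$$(1+\lambda)^{W-1}\ge2K_0,\qquad K\ge4^WnK_0e^{2bW},\qquad K\underline x_0\ge\overline x_0.$$

We show by induction that $\hat x^u(t_q)\le Kx(t_q)$. Assume this for $q$, shift $t_q$ to $0$, and let $v(t)=\overline\Phi(t,0)u(W)/K$. By (3) and (7),

$$v(0)\le x(0),\qquad K_0Cv(t)\le4^{-W}y(t)\quad(0\le t\le W).$$

For $\nu=0,\dots,W-1$ put $v^{(\nu)}=(1+\lambda)^\nu v$. Let $r^{(\nu)}$ solve $\dot r=A(t)r$ on $[\nu,\nu+1]$, with the true $A(\cdot)$ and

$$r^{(0)}(0)=2x(0)-v(0),\qquad r^{(\nu+1)}(\nu+1)=r^{(\nu)}(\nu+1)-\lambda v^{(\nu)}(\nu+1).$$

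We assert that on $[\nu,\nu+1]$

$$v^{(\nu)}+r^{(\nu)}\in\mathcal R,\qquad2^{-\nu}x\le r^{(\nu)}\le2x.$$

This holds for $\nu=0$. If it holds for $\nu$, then $K_0Cv^{(\nu)}\le2^{-\nu}y\le Cr^{(\nu)}$, and Lemma 4 gives $v^{(\nu)}\le K_0r^{(\nu)}$ at time $\nu+1$. The update at that time therefore removes at most half of $r^{(\nu)}$. It also preserves the sum, so the assertion holds for $\nu+1$.

At the last step, $(1+\lambda)^{W-1}v(W)\le2K_0x(W)$. Hence $\hat x^u(W)=Kv(W)\le Kx(W)$, which completes the induction. By (3), $\hat x^u\le K_1x$ at all times with $K_1=Ke^{2bW}$. □

The ratio $K_1$ does not improve when the model does. The next observer corrects this. It is a copy of the nominal system in which each state is corrected multiplicatively by the sensors with which it shares a large upstream node.

**Definition 3:** Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,c/4]$ and to $1$ on $[c/2,\infty)$. For a mode $i$, $z>0$ and $d\in\mathbf R^p$, put

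$$w_{jm}=\chi\Big(\frac{\max\{z_k:k\preceq j,\ k\preceq m\}}{\max(z_j,z_m)}\Big),\qquad g_j(i,z,d)=\max_{m\le p}(w_{jm}d_m)^+-\max_{m\le p}(w_{jm}d_m)^-,$$

where an empty maximum is $0$.

The function $g$ is odd and positively homogeneous in $d$, and $\|g\|\le\|d\|$. For $\|d\|\le1$ it is uniformly Lipschitz in $(\log z,d)$.

**Theorem 2:** Suppose that Assumption 1 and (S) hold. There are $\varepsilon,\delta_0,\gamma,K_2>0$ such that the observer of order $n$

$$\dot{\hat x}_j=(M_\sigma\hat x)_j+\varepsilon\,\hat x_j\,g_j\big(\sigma,\hat x,\,y/(C\hat x)-1\big),\qquad\hat x(0)=\overline x_0,\tag{8}$$

has a positive solution on $[0,\infty)$ for every $\sigma$ and every trajectory of level $\delta\le\delta_0$, and

$$(1-\rho(t))\hat x(t)\le x(t)\le(1+\rho(t))\hat x(t),\qquad\rho(t)=K_2(\delta+e^{-\gamma t}).\tag{9}$$

Consequently, there is $K_3$ such that for every known level $\delta\in[0,1]$ the interval of Theorem 1, intersected with (9) when $\delta\le\delta_0$, satisfies

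$$\hat x^u(t)-\hat x^\ell(t)\le K_3(\delta+e^{-\gamma t})\,x(t).\tag{10}$$

**Proof:** The first claim says that an error which the nominal dynamics fail to reduce is opposed by the correction.

*Claim* 3: There are an integer $W$ and $\eta\in(0,1/4]$ with the following property. Let $z,D$ be nominal on $[0,W]$, with $z(0)\in\mathcal R$ and $|D(0)|\le z(0)$. If $D_l(W)\ge(1-2\eta)z_l(W)$ and $f$ is the adjoint solution of $(l,W)$, then

$$J_l:=\int_0^W\sum_jf_jz_j\,g_j(\sigma,z,CD/Cz)\,dt\ge1.$$

*Proof of Claim* 3: Put $s=(z-D)/2$ and $h=(z+D)/2$. These are nonnegative, $s+h=z$, and $f^{\mathrm T}s\le\eta$.

For $0\le\lambda\le\varepsilon_0$, the function $z+(e^{\lambda t}-1)s$ is admissible. Indeed, its derivative exceeds the nominal right-hand side by $\lambda e^{\lambda t}s$, which is at most $\lambda$ times the function itself. Hence

$$s(t)+\theta z(t)\in\mathcal R\qquad\text{for }t\ge T_\theta:=\lceil\varepsilon_0^{-1}\log(1+1/\theta)\rceil.$$

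Let $(j,t)\in B_\theta\cap H_\Lambda$ with $t\ge T_\theta$. Applying (2) to $s+\theta z$ gives $k,m$ with

$$s_k+\theta z_k\ge c\theta z_j,\qquad s_k+\theta z_k\ge c(s_m+\theta z_m).$$

The first inequality and the definition of $B_\theta$ give $z_k\ge3cz_j/4$ and $s_k\le\theta z_k$. The second then gives $z_k\ge cz_m/2$, so $w_{jm}=1$. It also gives $s_m\le2\theta z_k/c\le2\theta\Lambda z_m/c$, by the definition of $H_\Lambda$. Thus

$$D_m/z_m\ge1-4\theta\Lambda/c.\tag{11}$$

For any sensor $m'$ with $w_{jm'}>0$, the definition of $H_\Lambda$ gives $h_{m'}\ge cz_{m'}/(4\Lambda)$. This means $D_{m'}/z_{m'}\ge-1+c/(2\Lambda)$. Together with (11),

$$g_j\ge c/(2\Lambda)-4\theta\Lambda/c.\tag{12}$$

Choose $\Lambda_1\ge2$ with $\psi(1/\Lambda_1)\le1/4$, and put $c_1=c/(2\Lambda_1)$. Then choose successively $\Lambda_2\ge\Lambda_1$, $\theta$ and $\eta$ so that each of

$$\psi(1/\Lambda_2),\qquad4\theta\Lambda_2/c,\qquad\psi(\eta/\theta)$$

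is at most $c_1/16$.

Consider a unit interval after $T_\theta$. By Lemma 3, $B_\theta\cap H_{\Lambda_1}$ has measure at least $1/2$, and the larger set $B_\theta\cap H_{\Lambda_2}$ has measure at least $1-c_1/8$. Use (12) on these sets and $g_j\ge-1$ elsewhere. The interval contributes at least $c_1/2-c_1/16-c_1/8\ge c_1/4$ to $J_l$. Since $[0,T_\theta]$ contributes at least $-T_\theta$, the choice $W=T_\theta+\lceil4(T_\theta+1)/c_1\rceil$ proves the claim.

Now let $d=x/\hat x-1$. Fix $E_0\in(0,1)$ with $\underline x_0\ge(1-E_0)\overline x_0$, so that $\|d(0)\|\le E_0$.

*Claim* 4: Let $\varepsilon$ and $\delta$ be small. If $\hat x(\tau)\in\mathcal R$ and $E:=\|d(\tau)\|\le E_0$, then on $[\tau,\tau+W]$ the solution $\hat x$ exists, stays in $\mathcal R$, and has $\|d\|=O(E+\delta)$. Moreover,

$$\|d(\tau+W)\|\le\big(1-\varepsilon(1-E_0)/2\big)E+O(\delta).\tag{13}$$

The $O(\cdot)$ constants are independent of $\varepsilon,\delta,E$.

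*Proof of Claim* 4: Shift $\tau$ to $0$. Let $z,D$ be nominal, starting from $\hat x(0)$ and $x(0)-\hat x(0)$, and put $d^0=D/z$. Then $\|d^0\|\le E$.

As long as the running maximum $\bar E$ of $\|d\|$ is at most $1$, comparison gives $e^{-\varepsilon W\bar E}z\le\hat x\le e^{\varepsilon W\bar E}z$. With (3), this yields $d=d^0+O(\varepsilon\bar E+\delta)$. For small $\varepsilon,\delta$ it follows that $\bar E\le(1+E_0)/2$ on the whole interval, that $\bar E=O(E+\delta)$, and that

$$d=d^0+O(\varepsilon E+\delta),\qquad\hat x/z=1+O(\varepsilon E+\delta).$$

If $\varepsilon\le\varepsilon_0$, then $\hat x$ is admissible and stays in $\mathcal R$.

Variation of constants and the Lipschitz property of $g$ give $\hat x_l(W)/z_l(W)=1+\varepsilon J_l+O(\varepsilon^2E+\delta)$, where $|J_l|\le WE$. Hence

$$d_l(W)=d_l^0(W)-\varepsilon\big(1+d_l^0(W)\big)J_l+O(\varepsilon^2E+\delta).$$

If $|d_l^0(W)|\le(1-2\eta)E$, the bound in (13) follows for small $\varepsilon$. Otherwise Claim 3, applied to $\pm D/E$, shows that $J_l$ has the sign of $d_l^0(W)$ and $|J_l|\ge E$. Since $1+d_l^0\ge1-E_0$, the bound follows again.

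Fix such an $\varepsilon$. Choose $\delta_0$ so that the right side of (13) is at most $E_0$ for $E\le E_0$ and $\delta\le\delta_0$. Iterating Claim 4 gives (9). If $\delta\le\delta_0$ and $\rho\le1/2$, the interval (9) has width at most $4\rho x$. In the other cases, the bound $K_1x$ from Theorem 1 suffices for (10). □

With one output, order $n-1$ is enough at every level of uncertainty. The gain of [7] becomes the state of the observer, and the matrix denoted there by $G_i$ becomes its vector field.

**Corollary 1:** Let $p=1$, and suppose that Assumption 1 and (S) hold. Let

$$\dot L=M_\sigma^{21}+M_\sigma^{22}L-LM_\sigma^{11}-LM_\sigma^{12}L,\qquad L(0)=\overline x_0^2/\overline x_0^1.$$

There are $K,\gamma>0$ such that, at every level $\delta\in[0,1]$,

$$e^{-\rho(t)}L(t)y(t)\le x^2(t)\le e^{\rho(t)}L(t)y(t),\qquad\rho(t)=K(\delta+e^{-\gamma t}).$$

**Proof:** In Claim 3, (11) shows that $D_1>0$ on more than half of the last unit interval. So the hypothesis of that claim cannot hold for $D$ at one node and for $-D$ at another. Adding a multiple of $z$ to $D$ and rescaling, we obtain

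$$\operatorname{osc}(D(W)/z(W))\le(1-\eta)\operatorname{osc}(D(0)/z(0))$$

for all nominal $D$ and $z$ with $z(0)\in\mathcal R$.

Now let $z$ be the nominal trajectory from $\overline x_0$, so that $L=z^2/z^1$. The Hilbert distance is

$$H(x,z)=\operatorname{osc}\log(x/z)=\int_0^\infty\operatorname{osc}\frac{x}{z+\lambda x}\,d\lambda.$$

Since $z(t)+\lambda x(t)\in\mathcal R$, the nominal flow over time $W$ reduces $H(x(t),z(t))$ by the factor $1-\eta$. It never increases this distance. By (3), the uncertainty adds at most $2bW\delta$ over such an interval. Hence $H(x(t),z(t))\le K(\delta+e^{-\gamma t})$, which implies the assertion. □

Condition (S) depends on the numerical data through $\mathcal R$. The next theorem identifies the graphs for which it holds automatically. The test resembles the sensor rule of [14], which concerns only the components from which no arc leaves. Here every component needs a sensor.

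**Theorem 3:** Given $\mathcal G_1,\dots,\mathcal G_N$, Condition (S) holds for all data satisfying Assumption 1 with these graphs if and only if every component of every $\mathcal G_i$ contains a sensor.

In that case, consider the linear observers of order $n-p$

$$\dot\omega^\ell=(M_\sigma-\delta\Delta_\sigma)^{22}\omega^\ell+(M_\sigma-\delta\Delta_\sigma)^{21}y,\qquad\omega^\ell(0)=\underline x_0^2,$$

$$\dot\omega^u=(M_\sigma+\delta\Delta_\sigma)^{22}\omega^u+(M_\sigma+\delta\Delta_\sigma)^{21}y,\qquad\omega^u(0)=\overline x_0^2.$$

There are $K,\gamma,\delta_0>0$ such that $\omega^\ell\le x^2\le\min(\omega^u,K\omega^\ell)$ at every level $\delta\in[0,1]$, and $\omega^u-\omega^\ell\le K(\delta+e^{-\gamma t})x^2$ for $\delta\le\delta_0$.

**Proof:** If every component contains a sensor, (S) is vacuous. Conversely, let $\alpha$ be a component of $\mathcal G_i$ without one. Give all arcs weight $1$. Let the diagonal entries of $M_i$ be $0$ strictly upstream of $\alpha$, $2n$ on $\alpha$, and $4n$ elsewhere. Along the nominal trajectory in mode $i$ from the all-ones vector, the strictly upstream states are at most $e^{nt}$, while $e^{2nt}\le x_\alpha\le e^{3nt}$ and the downstream sensors are at least $e^{4nt}$. So (S) fails.

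Now assume the graph condition. The inequalities $\omega^\ell\le x^2\le\omega^u$ follow by comparison, as in [7]. Fix $j,k>p$. Apply Lemma 2 to column $k$ of $\Phi(t,\tau)$ and row $j$ of $\Phi(\tau+1,t)$, with $\beta(\Lambda)\le1/4$. If neither exceptional event occurs at node $l$, then a sensor $m$ in its component satisfies $f_mh_m\ge f_lh_l/\Lambda^2$. Hence, at some $t\in[\tau,\tau+1]$,

$$\sum_{m\le p}\Phi_{jm}(\tau+1,t)\Phi_{mk}(t,\tau)\ge\Phi_{jk}(\tau+1,\tau)/(2n\Lambda^2).$$

By (3), the same holds for $\Phi_A$ with the constant $c_2=e^{-3b}/(2n\Lambda^2)$.

Let $\Psi$ be the transition matrix of $A^{22}$. It is bounded by the corresponding block of $\Phi_A$, and factoring it at time $t$ involves no sensor. Therefore $\Psi(\tau+1,\tau)\le(1-c_2)\Phi_A(\tau+1,\tau)^{22}$. In the formula

$$x^2(\tau+1)=\Psi(\tau+1,\tau)x^2(\tau)+\int_\tau^{\tau+1}\Psi(\tau+1,t)A^{21}(t)y(t)\,dt,$$

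the first term is thus at most $(1-c_2)x^2(\tau+1)$.

Let $\rho_q^\ell=\min_j(\omega^\ell/x^2)_j\le1$ and $\rho_q^u=\max_j(\omega^u/x^2)_j\ge1$ at the integer time $q$. Comparing this formula with those for $\omega^\ell,\omega^u$ by Lemma 1 gives

$$\rho_{q+1}^\ell\ge e^{-4b\delta}\big((1-c_2)\rho_q^\ell+c_2\big),\qquad\rho_{q+1}^u\le e^{4b\delta}\big((1-c_2)\rho_q^u+c_2\big).$$

Thus $\rho_q^\ell\ge c_2e^{-4b}$ for all $q\ge1$ and all $\delta$. For small $\delta$, both sequences are $1+O(\delta+e^{-\gamma q})$. Between integer times the bounds deteriorate by a factor of at most $e^{4b\delta}$. □

The results give the following design procedure.

**STEP 1.** Compute the components of each $\mathcal G_i$. If all contain a sensor, use Theorem 3.

**STEP 2.** Otherwise, examine the components without sensors. If one can be $\kappa$-screened for every $\kappa$, no estimator has finite ratio.

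**STEP 3.** If (S) holds, use (7). For small $\delta$ refine it by (8), or use Corollary 1 when $p=1$.

In STEP 2, any invariant cone containing the initial box can serve as a certificate. For example, conditions (i), (ii) and (iv) of [7, Theorem 1] imply $x^2\ge Lx^1$ on $\mathcal R$, with the constant gain $L\ge0$ used there. Then (S) holds if, in every mode, each unmeasured node has a downstream sensor for which the corresponding entry of $L$ is positive.

## 3. DISCRETE-TIME INTERVAL OBSERVERS WITH BOUNDED RELATIVE WIDTH

For $t=0,1,\dots$, consider

$$\Sigma^d_\sigma:\quad x(t+1)=A(t)x(t),\qquad y(t)=Cx(t),\qquad\underline A_{\sigma(t)}\le A(t)\le\overline A_{\sigma(t)}.$$

**Assumption 2:**

(i) $0<\underline x_0\le x(0)\le\overline x_0$,

(ii) for each entry, either both bounds are zero or $0<(\underline A_i)_{jk}<(\overline A_i)_{jk}$,

(iii) no $\underline A_i$ has a zero row.

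We keep the terminology of Section 2. Now $\varepsilon_0\in(0,1)$ is chosen with $\varepsilon_0M_i\le\Delta_i$, and (3) for one step is immediate. A state can leave its node completely in one step, so a condition on single subsystems no longer suffices. It is replaced by a condition on a finite window.

**Definition 4:** *Condition (D)* holds if there are $W_0\ge1$ and $c\in(0,1]$ with the following property. For every $x\in\mathcal R$, every $\sigma$ and every node $j$, there are a node $k$, a sensor $m$ and a time $0\le t\le W_0$ such that

$$\Phi_{jk}(W_0,0)x_k\ge c\,(\Phi(W_0,0)x)_j,\qquad\Phi_{mk}(t,0)x_k\ge c\,(\Phi(t,0)x)_m.\tag{14}$$

**Theorem 4:** Under Assumption 2, the following are equivalent.

(i) $\Sigma^d_\sigma$ has an interval estimator with finite ratio.

(ii) Condition (D) holds.

(iii) For every known level $\delta\in[0,1]$, a finite-order interval observer has finite ratio and satisfies (10), with constants independent of $\delta$.

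**Proof:** Taking $\delta=1$ shows that (iii) implies (i).

Suppose that (D) fails. For any $W_0$ and $c$, take $x,\sigma,j$ violating it. Let $v$ agree with $x$ at the nodes $k$ that satisfy the first inequality of (14), and vanish elsewhere. Put $r=x-v$ and $z(t)=\Phi(t,0)x$. Then

$$(\Phi(W_0,0)r)_j\le nc\,z_j(W_0),\qquad C\Phi(t,0)v\le nc\,Cz(t)\quad(0\le t\le W_0).$$

Let $\lambda=1-\varepsilon_0/2$. Obtain $\tilde z(t)$ from $\Phi(t,0)(r+\lambda^tv)$ by replacing its measured part with $Cz(t)$. For $nc<1$, this multiplies each entry by a factor in $[1,(1-nc)^{-1}]$. Thus $\tilde z(0)=x$ and

$$\lambda(1-nc)M_{\sigma(t)}\tilde z(t)\le\tilde z(t+1)\le(1-nc)^{-1}M_{\sigma(t)}\tilde z(t).$$

For small $c$, rescaling the rows of $M_{\sigma(t)}$ makes $\tilde z$ admissible. It has the same output as $z$, and

$$\tilde z_j(W_0)/z_j(W_0)\le(nc+\lambda^{W_0})/(1-nc).$$

This can be made arbitrarily small, so (i) fails.

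Now assume (D), and put $\kappa=2/c$. For nominal $v,r\ge0$ with $x=v(0)+r(0)\in\mathcal R$, we have

$$\kappa Cv\le Cr\text{ on }[0,W_0]\quad\Longrightarrow\quad v(W_0)\le\kappa r(W_0).\tag{15}$$

Indeed, the second inequality of (14) gives $v_k(0)\le x_k/2$. Then $r_k(0)\ge x_k/2$, and the first inequality gives the conclusion at node $j$. By (3), Lemma 4 therefore holds with $W_0$ steps as the unit of time. The proof of Claim 2 applies unchanged, so the observer (7) has finite ratio.

It remains to prove (10) for small $\delta$. Let $z,D$ be nominal, with $z(0)\in\mathcal R$, $|D(0)|\le z(0)$ and $|CD|\le Cz/2$. Put $s=(z\pm D)/2$ and $\theta=1/(4\kappa)$. The sequence $z+((1+\lambda)^t-1)s$ is admissible for $0\le\lambda\le\varepsilon_0$. Hence $s+\theta z\in\mathcal R$ after a fixed number of steps. Since $Cs\ge Cz/4$, applying (15) to $v=\theta z$ and $r=s$ gives $s\ge z/(4\kappa^2)$ after $W_0$ further steps. With both signs, this says $|D|\le(1-1/(2\kappa^2))z$.

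By scaling and iteration, there is $W$ such that, for all $E,\zeta\ge0$,

$$|D(0)|\le Ez(0),\quad|CD|\le\zeta Cz\text{ on }[0,W]\quad\Longrightarrow\quad|D(W)|\le\max(E/8,2\zeta)\,z(W).\tag{16}$$

We use a set-membership update by linear programming, of the kind in [15], restarted from a box at the times $t_q=qW$. Let $\underline\Phi,\overline\Phi$ now correspond to $M_\sigma\mp\delta\Delta_\sigma$. Starting from the initial box, define

$$X_q=\{\xi\in[\hat x^\ell(t_q),\hat x^u(t_q)]:\ C\underline\Phi(t,t_q)\xi\le y(t)\le C\overline\Phi(t,t_q)\xi,\ \ t_q\le t\le t_{q+1}\}.$$

The next box consists of the entrywise minimum of $\underline\Phi(t_{q+1},t_q)\xi$ and maximum of $\overline\Phi(t_{q+1},t_q)\xi$ over $X_q$. Between updates, propagate the endpoints by $\underline\Phi$ and $\overline\Phi$. The enclosure is valid because $x(t_q)\in X_q$.

Let $E_q$ be the largest relative distance of the endpoints from $x(t_q)$. For $\xi\in X_q$, apply (16) to the nominal solutions starting from $x(t_q)$ and $\xi-x(t_q)$. By (3) we can take $\zeta=O(\delta)$, and so

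$$E_{q+1}\le e^{2bW\delta}E_q/8+O(\delta).$$

This gives (10) for small $\delta$. Intersection with the interval from (7) gives (iii) for all $\delta$. □

## 4. EXAMPLES

### 4.1. Continuous-Time Case

**A reversing ring.** Let $n=3$ and $p=1$. Let $\mathcal G_1$ be the cycle $1\to2\to3\to1$ and $\mathcal G_2$ the reversed cycle. Take any data satisfying Assumption 1 with positive diagonal entries. Theorem 3 gives a second-order linear observer with finite ratio.

The conditions of [7] cannot be met here. They require $\overline A_1^{22}-L\underline A_1^{12}$ to be Metzler and Hurwitz. Since node $2$ does not feed the sensor in mode $1$, the first diagonal entry of this matrix is positive for every $L$.

**A system that needs a nonlinear observer.** Let $n=5$ and $p=4$, with nominal dynamics

$$\dot x_1=-10x_1+x_3+x_5,\qquad\dot x_2=-10x_2+x_4+x_5,$$

$$\dot x_3=\lambda_3x_3,\qquad\dot x_4=\lambda_4x_4,\qquad\dot x_5=0.$$

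Here $(\lambda_3,\lambda_4)$ is $(2,-4)$ in mode $1$ and $(-4,2)$ in mode $2$. Each diagonal entry is uncertain by $\pm1/4$, and $x(0)$ is the all-ones vector.

The quotient $\xi=x_1/(x_3+x_5)$ satisfies $\dot\xi\le1-5.5\xi$, so $x_1\le x_3+x_5$. Likewise $x_2\le x_4+x_5$. Also $x_3x_4/x_5^2$ is decreasing, so $\min(x_3,x_4)\le x_5$. Hence $\min(x_1,x_2)\le2x_5$, and (S) holds with $\kappa=3$. Theorems 1 and 2 apply.

Suppose that a linear switched observer

$$\dot\omega=F_\sigma\omega+G_\sigma y,\qquad\zeta=H_\sigma\omega+D_\sigma y,$$

of any order and with a fixed initial state, achieved $x_5\le\zeta\le Kx_5$. Use mode $i$ on $[0,T)$ and mode $1$ on $[T,T+W]$. The contribution of the outputs on the second interval to $\zeta(T+W)$ is a linear functional $\ell$ that does not depend on $i$ or $T$.

Take $i=1$ and the nominal trajectory. On the second interval, $x_1$ and $x_3$ tend to infinity with $T$. Add to them any fixed $C^1$ functions that vanish at the start of this interval. For large $T$, this change can be absorbed in the diagonal entries, and it leaves $x_5=1$ unchanged. So $|\ell|\le K$ on a linear space of perturbations, and $\ell$ vanishes on that space. Taking $i=2$ gives the same conclusion for $x_2$ and $x_4$.

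Thus $\zeta(T+W)$ is the same for all $C^1$ continuations of the output after $T$. But $x_5(T+W)$ can equal both $e^{W/4}$ and $e^{-W/4}$. This is a contradiction for large $W$.

### 4.2. Discrete-Time Case

Take the reversing ring again, with zero diagonal entries and uncertain positive arc weights. Both graphs are strongly connected and contain the sensor. If the modes alternate, the mass starting at node $2$ follows $2\to3\to2\to\cdots$ and is never measured. Its relative uncertainty grows geometrically, so no estimator has finite ratio. Hence the graph test of Theorem 3 is false in discrete time.

## 5. CONCLUDING REMARKS

Under Assumptions 1 and 2, uncertain switched positive linear systems with time-varying parameters obey a dichotomy. Either no estimator determines the state within a constant factor, or a finite-order observer encloses it with relative width $O(\delta+e^{-\gamma t})$ under arbitrary switching. In continuous time, the two cases are separated by the screening of a component of a single subsystem.

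The constants obtained from the proofs are conservative, and no finite test for (S) is given for general numerical data. Such a test would have to handle a boundedness problem under arbitrary switching: for $p=1$, $\overline A_i^{12}=0$ and $\underline A_i^{21}>0$, Condition (S) says that $x^2/x^1$ is bounded on $\mathcal R$. It also remains open whether nonlinear observers of order $n-p$ always suffice when $p>1$, and what the exact condition is for constant parameters or an unmeasured switching signal.
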